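\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{How Many Renewal Processes Can Be Classified?\\
Error Rates with a Growing Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed number $M$ of light-tailed renewal classes, the misclassification probability decays exponentially in the observation time $T$. We ask how large $M$ can be before this fails, and what happens afterwards. We answer this for Erlang mixture inter-event times with rates at most $1$, optimizing over the classes. Exponential decay is possible if and only if $M=O(\ln T)$. When $M\sim\kappa\ln T$, the optimal exponent is $1-ue^{1-u}$, where $u=1/(\kappa(e^{1/\kappa}-1))$. Beyond $M=\ln T\ln\ln T$, the best error rate is $\exp(-\Theta(T/\ln^2M))$. This persists up to a sharp threshold $\ln M\sim cT^{1/3}$, above which the error rate tends to $1$. The constant $c$ is expressed through a Poisson channel with Gaussian jitter.
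\end{abstract}

\section{\bf Introduction}
A spike train, or any other stream of events, is often used to decide which of several stimuli or sources produced it. Renewal processes (RPs) are a basic model for such data. Each class is then described by the density of its inter-event times (IETs).

Rong and Solo \cite{RS21} bounded the error rate for two classes. In \cite{RS24} they treated $M$ renewal classes, obtained exponentially decaying upper and lower bounds, and illustrated them with mixtures of Erlang (MoE) densities. Heavy tails are treated in \cite{RS24b}, and time-varying Poisson classes in \cite{PPR}. In all of this work the classes stay fixed as $T\to\infty$. So it does not tell us how many classes a recording of length $T$ can support.

Related questions arise in information theory. Time-varying Poisson processes with intensity at most $1$ support $e^{(1+o(1))T/e}$ classes \cite{Wyner}. Ikeda and Manton \cite{IM} study a gamma neuron whose input can change at every channel use. A renewal class, however, must use the same IET law throughout. For discrete-time RPs, Csisz\'ar and Shields \cite{CS} showed that the minimax redundancy has order $\sqrt T$, and Flajolet and Szpankowski \cite{FS} found the worst-case constant. These results rest on counting histograms of integer IETs, and they do not give error rates. The frequency-based channel of \cite{GSW} also carries a message in a distribution, but it has a finite alphabet and a prescribed sample size. For an RP the sample size depends on the class, since long IETs use up the observation time.

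In this paper we study the smallest error rate $P_e^*(M,T)$ attainable by $M$ equally likely MoE classes. The rates are bounded by $1$, while the orders and weights are arbitrary. Some bound is needed, since otherwise the IETs can be nearly deterministic and $P_e^*=0$. We find three regimes.
\begin{center}
\begin{tabular}{ll}
Number of classes & Best error rate\\ \hline
$M=o(\ln T\ln\ln T)$ & $-\ln P_e^*\sim T\,\cE(\ln T/M)$\\
$\ln T\ln\ln T\le M\le e^{(c-\epsilon)T^{1/3}}$ & $-\ln P_e^*\asymp T/\ln^2M$\\
$M\ge e^{(c+\epsilon)T^{1/3}}$ & $P_e^*\to1$
\end{tabular}
\end{center}
Here $\cE$ is the elementary function (\ref{Edef}), and $c$ is given by (\ref{cdef}). To our knowledge, none of these regimes has been identified before.

We borrow several tools. Entropy bounds by moment matching come from work on normal mixtures \cite{GV}. Poissonization is used as in \cite{GSW,YB}, and a price on counts as in \cite{YB}. Our reference densities adapt those of Shtarkov \cite{Sht} and Kemperman \cite{Kem}. We prove the versions that we need.

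Section 2 sets up the problem. Section 3 gives two good designs and shows that every design contains a close pair of classes. Section 4 finds the threshold. Section 5 combines these results into the error rate asymptotics and gives an example. Section 6 concludes. Proofs are in three appendices.

\section{\bf Preliminaries}
Logarithms are natural and $x\wedge y=\min(x,y)$. Positive constants $C,\eta$ may change from line to line, but never depend on $M$, $T$ or the classes.

\subsection{Erlang Mixture Renewal Processes}
A \emph{class} is an RP, started at time $0$, with IET density
\[
p(x)=\sum_{j\ge1}\omega_jf_j(x),\qquad f_j(x)=\frac{x^{j-1}e^{-x}}{(j-1)!},
\]
where $\omega$ is a mass function. We call $j$ the \emph{order}. An Erlang density with rate below $1$ is a negative binomial mixture of the $f_j$, so every MoE with rates at most $1$ is included. For a rate bound $\beta$, replace $T$ by $\beta T$.

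A class can be generated from a unit-rate Poisson \emph{clock}. Draw iid orders $J_1,J_2,\dots$ from $\omega$, and place event $r$ at tick number $J_1+\dots+J_r$. Let $\Pi$ be the number of ticks in $[0,T]$, and let $\psi(a)=a\ln a-a+1$. The Chernoff bounds are
\begin{equation}\label{pois}
P[\Pi\le aT]\le e^{-T\psi(a)},\qquad P[\Pi\ge bT]\le e^{-T\psi(b)},\qquad 0<a<1<b.
\end{equation}
If $X$ has density $f_j$, then
\begin{equation}\label{tail}
P[|\sqrt X-\sqrt j|\ge u]\le2e^{-u^2},\qquad P[X\ge j/2]\ge\tfrac18 .
\end{equation}
The first inequality follows from the Chernoff bound and $x-j-j\ln(x/j)\ge(\sqrt x-\sqrt j)^2$. The second is the Paley--Zygmund inequality. By Stirling's formula and Scheff\'e's lemma,
\begin{equation}\label{llt}
\sqrt X-\sqrt j\to N(0,\tfrac14)\quad\mbox{in total variation as }j\to\infty .
\end{equation}
Write $\varphi$ for the $N(0,\frac14)$ density. In view of (\ref{llt}), we group the orders into \emph{blocks}
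\[
B_i=\{j:i^2\le j<(i+1)^2\},\qquad i\ge1.
\]

\subsection{Likelihood Classification}
Suppose class $k$ has IET density $p_k$ and survivor function $S_k$. A trajectory with completed IETs $x_1,\dots,x_N$ has likelihood
\[
L_k=p_k(x_1)\cdots p_k(x_N)\,S_k(T-x_1-\dots-x_N).
\]
Integrals over trajectories include the sum over $N$. With $M\ge2$ equal priors, the likelihood rule is optimal and has error rate $P_e=1-\frac1M\int\max_kL_k$.

\begin{definition}
$P_e^*(M,T)$ is the infimum of $P_e$ over all choices of $M$ classes. The optimal exponent is $\gamma(M,T)=-\frac1T\ln P_e^*(M,T)$.
\end{definition}

Introduce the overlap $O_{kl}=\int L_k\wedge L_l$ and the Bhattacharyya affinity $R_{kl}=\int\sqrt{L_kL_l}$. Since $MP_e=\int(\sum_kL_k-\max_kL_k)$,
\begin{equation}\label{basic}
\frac1M\max_{k\ne l}O_{kl}\le P_e\le M\max_{k\ne l}R_{kl},\qquad P_e\ge\tfrac12e^{-T}.
\end{equation}
The last bound holds because every class gives the empty trajectory probability at least $e^{-T}$.

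We call a class \emph{truncated} if all its orders are at most $11T$. Replacing $J_r$ by $J_r\wedge\lceil10T\rceil$ changes the trajectory only if $\Pi\ge10T$. By (\ref{pois}), this changes $P_e$ by at most $e^{-14T}$, and hence by a factor $1+o(1)$.

\section{\bf Error Rate Bounds: Designs and Close Pairs}
We first bound $P_e^*$ from above using two designs. We then give two ways of finding a pair of classes with large overlap.

For $\delta>0$ define
\begin{equation}\label{Edef}
\cE(\delta)=1-ue^{1-u},\qquad u=\frac{\delta}{e^\delta-1}.
\end{equation}
Put $b_\delta=e^{1-u}$ and $a_\delta=b_\delta e^{-\delta}$. Since $u+\delta=ue^\delta$,
\begin{equation}\label{ab}
a_\delta<1<b_\delta<e,\qquad\psi(a_\delta)=\psi(b_\delta)=\cE(\delta).
\end{equation}
Thus $\cE(\delta)$ is the exponent for the clock speed to leave the best interval of logarithmic width $\delta$. We set $\cE(0)=0$ and $a_0=b_0=1$.

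The function $\cE$ increases to $1$, and $\cE(\delta)\sim\delta^2/8$ at $0$. Also $\delta\cE'(\delta)/\cE(\delta)$ is bounded, since it is continuous with limits $2$ at $0$ and $0$ at $\infty$. Hence
\begin{equation}\label{Ereg}
\cE(\delta)\asymp1\wedge\delta^2,\qquad
|\cE(\delta)-\cE(\delta')|\le\Big|\ln\frac{\cE(\delta)}{\cE(\delta')}\Big|\le C\Big|\ln\frac{\delta}{\delta'}\Big|.
\end{equation}

\subsection{Two Designs}
The first design uses pure Erlang classes with geometrically spaced orders. Its classifier only counts events.

\begin{lemma}\label{ladder}
Erlang Ladder. Uniformly over $2\le M\le\ln^2T$, as $T\to\infty$,
\[
\gamma(M,T)\ge(1-o(1))\,\cE(\ln T/M).
\]
\end{lemma}

The second design writes a binary codeword into the shape of the IET density.

\begin{lemma}\label{code}
Coded Mixtures. There are $c_0,C>0$ such that $\gamma(M,T)\ge1/(C\ln^2M)$ whenever $\ln M\le c_0T^{1/3}$.
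\end{lemma}

{\it Proofs}. See Appendix A.

\subsection{Close Pairs}
A small weight on a large order is enough to make a class as easy to confuse as the pure Erlang class of that order.

\begin{lemma}\label{long}
Long Orders. Suppose two classes have weights $\omega_j\ge j^{-3}$ and $\omega'_{j'}\ge j'^{-3}$, where $2\le j\le j'$. Then their overlap $O$ satisfies
\[
-\ln O\le T\,\cE(\ln(j'/j))+CT\,\frac{\ln j}{j}+3\ln j'.
\]
\end{lemma}

For the remaining classes we need an entropy bound that is uniform over blocks.

\begin{lemma}\label{ent}
Block Entropy. Consider the probability mixtures of $\{f_j:j\in B_i\}$, for any one $i$, or those of $\{\varphi(\cdot-u):0\le u\le1\}$. For $0<\epsilon\le1$ they can be partitioned into at most $\cN(\epsilon)=\exp(C\ln^2(2/\epsilon))$ groups $G$, each satisfying
\[
\int\Big(\sup_{g\in G}g-\inf_{g\in G}g\Big)\le\epsilon .
\]
The constant $C$ does not depend on $i$.
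\end{lemma}

Call a class \emph{$m$-short} if $\omega_j<j^{-3}$ for all $j>m^3$.

\begin{lemma}\label{short}
Short Orders. There is an absolute constant $C_0$ with the following property. Let $2\le m\le\sqrt T$ be an integer. Among more than $e^{C_0m}$ truncated $m$-short classes, some two have overlap at least $e^{-6400\,T/m^2}$.
\end{lemma}

{\it Proofs}. See Appendix A.

\section{\bf The Threshold for the Number of Classes}
The scale $T^{1/3}$ has a simple explanation. By (\ref{llt}), IETs of length up to $n^2$ have about $n$ resolvable values. A recording holds about $T/n^2$ such IETs, and these two numbers agree when $n=T^{1/3}$. Each resolvable value is then seen $O(1)$ times, so both counting noise and timing noise enter the constant.

\subsection{A Poisson Channel with Jitter}
Let $\ell$ be a positive integer. An input is a finite measure $\lambda$ on $[0,\ell]$, with total mass $|\lambda|$. The output $Y$ is a Poisson process on $\mathbb R$ with intensity $\lambda*\varphi$. For a price $t>0$ put
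\[
F_\ell(t)=\sup_\Lambda\{\cI(\Lambda;Y)-t\E|\Lambda|\},
\]
where $\cI$ is mutual information and $\Lambda$ ranges over random inputs taking finitely many values.

\begin{lemma}\label{free}
Jitter Channel Limit. The limit $F(t)=\lim_\ell F_\ell(t)/\ell=\inf_\ell F_\ell(t)/\ell$ exists, and
\[
K:=\int_0^\infty F(v^2)\,dv=\lim_{\ell\to\infty}\frac1\ell\int_0^\infty F_\ell(v^2)\,dv<\infty .
\]
\end{lemma}

{\it Proof}. See Appendix B.

\subsection{The Sharp Threshold}
\begin{theorem}\label{thr}
Classification Threshold. Let
\begin{equation}\label{cdef}
c=3(K/2)^{2/3}.
\end{equation}
Then $0<c<\infty$. For each positive $\rho\ne c$ there is $\eta>0$ such that the following hold for all large $T$.

(a) If $\rho<c$ and $\ln M\le\rho T^{1/3}$, then $P_e^*(M,T)\le e^{-\eta T^{1/3}}$.

(b) If $\rho>c$ and $\ln M\ge\rho T^{1/3}$, then $P_e^*(M,T)\ge1-e^{-\eta T^{1/3}}$.
\end{theorem}

{\it Proof}. See Appendix B.

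\section{\bf Error Rate Asymptotics for Many Classes}
We now combine Sections 3 and 4 to describe the best error rate below the threshold.

\begin{theorem}\label{main}
Optimal Error Rate. Fix $0<\rho<c$. There is $C=C(\rho)$ such that, as $T\to\infty$, uniformly over $2\le M\le\exp(\rho T^{1/3})$,
\begin{equation}\label{two}
\max\Big\{(1-o(1))\,\cE\Big(\frac{\ln T}M\Big),\ \frac1{C\ln^2M}\Big\}
\le\gamma(M,T)\le\cE\Big(\frac{\ln T}M\Big)+\frac C{\ln^2M}.
\end{equation}
The upper bound holds for every finite $\rho$. Further:

(a) If $M=o(\ln T\ln\ln T)$, then $\gamma(M,T)\sim\cE(\ln T/M)$. In particular, $\gamma(M,T)\to\cE(1/\kappa)$ when $M\sim\kappa\ln T$.

(b) If $\ln T\ln\ln T\le M\le\exp(\rho T^{1/3})$, then $\gamma(M,T)\asymp1/\ln^2M$.
\end{theorem}

{\it Proof}. See Appendix C.

{\it Remarks}.

(i) By (\ref{two}) and Theorem \ref{thr}(b), $\gamma(M,T)$ stays bounded away from $0$ if and only if $M=O(\ln T)$.

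(ii) In regime (a), the ladder and its counting classifier attain the optimal exponent. Neither mixing nor the event times can improve it to first order.

(iii) All our designs use finite mixtures with a common rate. These are regular and satisfy assumptions A1, A2 and A2$^*$ of \cite{RS24}. So both theorems remain true if those assumptions are imposed.

\medskip
{\bf Erlang Example.}
Let $M\sim\kappa\ln T$. Neighboring classes of the ladder have orders $j,j'\to\infty$ with $j'/j\to r=e^{1/\kappa}$. By the Gamma example of \cite{RS24} and Stirling's formula, their Bhattacharyya exponent is
\[
1-\Bigg(\frac{\Gamma(\frac{j+j'}2)}{\sqrt{\Gamma(j)\Gamma(j')}}\Bigg)^{2/(j+j')}\longrightarrow\ \gamma_B=1-\frac{1+r}2\,r^{-r/(1+r)} .
\]
Evaluating the two formulas gives the following values.
\begin{center}
\begin{tabular}{l|ccccc}
$\kappa$ & $1/4$ & $1/2$ & $1$ & $2$ & $4$\\ \hline
$\cE(1/\kappa)$ & 0.81 & 0.38 & 0.116 & 0.031 & 0.0078\\
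$\gamma_B$ & 0.45 & 0.28 & 0.105 & 0.030 & 0.0077
\end{tabular}
\end{center}
The Bhattacharyya exponent is nearly exact for a crowded ladder, and loses a factor $2$ as $\kappa\to0$.

\section{Conclusion}
We have determined how the best error rate for MoE renewal classes depends on the number of classes. For up to logarithmically many classes the decay is exponential, and we found the exact exponent. For larger $M$ the exponent has order $1/\ln^2M$, until classification breaks down at $\ln M\sim cT^{1/3}$.

Two matters remain open. We have characterized $c$ by a variational formula, but have not evaluated it numerically. And in regime (b) of Theorem \ref{main} we have found the order of the exponent, but not its constant.

\section*{Appendix A. Proofs for Section 3}

\noindent{\it Proof of Lemma \ref{ladder}.}
Put $\tau=\ln T$ and
\[
\delta_0=\frac{\tau-20\ln\tau}M\wedge\ln\tau,\qquad\delta=\delta_0-\tau^{-2},\qquad a=a_\delta,\quad b=b_\delta .
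\]
For large $T$ we have $\delta_0\ge1/(2\tau)$, so $\delta\sim\delta_0$. Also $a\ge e^{-\delta}\ge1/\tau$.

Give class $k$ the single order $j_k=\lceil\tau^{10}e^{(k-1)\delta_0}\rceil\le2T\tau^{-10}$. Its event count is $\lfloor\Pi/j_k\rfloor$. If $aT<\Pi<bT$, this count lies in $(aT/j_k-1,\ bT/j_k)$. These intervals are disjoint for large $T$, because
\[
\frac{bT}{j_{k+1}}\le\frac{aT}{j_k}e^{-\tau^{-2}}(1+\tau^{-10})\le\frac{aT}{j_k}(1-2\tau^{-9})\le\frac{aT}{j_k}-1 .
\]
So (\ref{pois}) and (\ref{ab}) give $P_e\le2e^{-T\cE(\delta)}$.

If $\delta_0<\ln\tau$, then $\cE(\delta)\sim\cE(\tau/M)$ by (\ref{Ereg}). Otherwise both quantities tend to $1$. The factor $2$ is negligible, since $T\cE(\tau/M)\ge T/(C\tau^2)$.\done

\noindent{\it Proof of Lemma \ref{code}.}
Let $h=\lceil8\ln M\rceil$. By the Gilbert--Varshamov bound, there are $M$ words $w\in\{0,1\}^h$ at pairwise Hamming distance at least $h/4$. Class $w$ puts weight $1/h$ on order $(4i)^2$ for each $i=2s-1+w_s$, $1\le s\le h$. All orders are at most $J=64h^2$.

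Take two classes $k\ne l$. Let $A$ be the set of $x$ with $|\sqrt x-4i|<2$ for some $i$ used by class $k$ but not by class $l$. By (\ref{tail}),
\[
\int_A(p_k-p_l)\ge\tfrac14(1-2e^{-4})-2e^{-4}>0.2 .
\]
So $p_{kl}=\sqrt{p_kp_l}$ has integral at most $\sqrt{1-0.2^2}<0.98$.

Let $\theta=1/(200J)$. Every class has $\int e^{\theta x}p\le(1-\theta)^{-J}\le1.01$. Using $p_{kl}\le(p_k+p_l)/2$ and Markov's inequality, we get
\[
\int e^{\theta x}p_{kl}\le0.99,\qquad\sqrt{S_kS_l}\,(x)\le1.01e^{-\theta x}.
\]
Summing over the number of events, as in \cite{RS21},
\[
R_{kl}=\sum_{N\ge0}\big(p_{kl}^{*N}*\sqrt{S_kS_l}\big)(T)\le101e^{-\theta T}.
\]
By (\ref{basic}), $P_e\le101M\exp(-T/(12800h^2))$. This gives the claim when $c_0$ is small.\done

\noindent{\it Proof of Lemma \ref{long}.}
Let $\delta=\ln(j'/j)$ and $x_0=j/a_\delta=j'/b_\delta$. Then $j\le x_0\le j'\le ex_0$. For $i\in\{j,j'\}$, the bound $i!\le e\sqrt i\,(i/e)^i$ and (\ref{ab}) give
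\[
f_i(x_0)\ge\frac{e^{-x_0\psi(i/x_0)}}{ex_0}=\frac{e^{-x_0\cE(\delta)}}{ex_0}.
\]
On $[x_0-1,x_0]$ we have $(\ln f_i)'\le2e$. So on this interval
\[
f_i\ge\vartheta:=e^{-2e-1}x_0^{-1}e^{-x_0\cE(\delta)} .
\]
The survivor function of $f_i$ is $f_1+\dots+f_i$. It is log-concave, equals $1$ at $0$, and is at least $\vartheta$ at $x_0$. Hence it is at least $\vartheta^{y/x_0}$ at each $y\in[0,x_0]$.

Consider the RP with IETs uniform on $[x_0-1,x_0]$. Its likelihood $L^*$ is at most $1$. Where $L^*>0$, there are $N$ completed IETs and a final age $y\le x_0$, with $N+y/x_0\le T/(x_0-1)$. Put $w=j'^{-3}$. Both class likelihoods are then at least
\[
(w\vartheta)^N\,w\vartheta^{y/x_0}\ge w\,(w\vartheta)^{T/(x_0-1)}.
\]
Integrating against $L^*\le1$ gives the same lower bound for $O$. Since $-\ln(w\vartheta)\le x_0\cE(\delta)+C\ln x_0$ and $x_0\ge j\ge2$, the result follows.\done

\noindent{\it Proof of Lemma \ref{ent}.}
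For $i\le4$ a block has at most nine orders, and it suffices to round the weights. In the other cases, we write each component as $h(x)\,\alpha_ve^{vz(x)}$ with $v,\alpha_v\in[0,1]$ and $\int he^{2|z|}\le C$.

For the Gaussian family take $h=\varphi$, $z=4x$, $v=u$ and $\alpha_v=e^{-2v^2}$. For $B_i$ take
\[
h=f_{i^2},\quad z=2i\ln\frac x{i^2},\quad v=\frac{j-i^2}{2i},\quad\alpha_v=\frac{i^{2(j-i^2)}\Gamma(i^2)}{\Gamma(j)} .
\]
Here $\int he^{\pm2z}=\Gamma(i^2\pm4i)/(\Gamma(i^2)i^{\pm8i})$. This is finite for $i\ge5$ and tends to $e^8$, so it is bounded.

Every mixture therefore has the form $h\sum_{r\ge0}\mu_rz^r/r!$ with $\mu_r\in[0,1]$. For $0<\zeta<1$, let $R=\lceil\log_2(1/\zeta)\rceil$ and group the mixtures by $(\lfloor\mu_r/\zeta\rfloor)_{r\le R}$. There are at most $(1+1/\zeta)^{R+1}$ groups. Two members of a group differ pointwise by at most
\[
h\,(\zeta e^{|z|}+2^{-R}e^{2|z|})\le2\zeta he^{2|z|}.
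\]
Now take $\zeta=\epsilon/(2C)$.\done

\noindent{\it Proof of Lemma \ref{short}.}

{\it Step 1: an overlap criterion.}
Let $p,p'$ be IET densities and $r=p\wedge p'$. For $\theta>0$ we claim that
\begin{equation}\label{crit}
1-\int r\le\theta\int(x\wedge T)\,r\quad\Longrightarrow\quad O\ge e^{-2\theta T}.
\end{equation}
The hypothesis gives $\int e^{\theta(x\wedge T)}r\ge1$. So there is a probability density $r^*\le e^{\theta(x\wedge T)}r$. Compare its RP likelihood $L^*$ with that of either class. The completed IETs contribute a factor at most $e^{\theta T}$, and so does the survivor function. Thus $L^*\le e^{2\theta T}(L\wedge L')$, and integration proves (\ref{crit}).

{\it Step 2: covering $m$ blocks.}
Fix any list of $m$ blocks. Consider the functions $\sum_{i\le m}\lambda_ig_i$, where $g_i$ is a probability mixture on the $i$th block of the list, $\lambda_i\ge0$ and $\sum_ii^2\lambda_i\le m^3$. We claim that they can be given at most $e^{Cm}$ labels, so that functions with the same label are within $m/128$ in $L^1$.

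The label records, for each $i$, the integer $k_i=\lfloor256\lambda_i\rfloor$ and the group of $g_i$ in Lemma \ref{ent} with $\epsilon=1/(k_i+1)$. For equal labels, each block contributes at most $2/256$ to the distance. By the weighted AM--GM inequality,
\[
\sum_ik_i^{1/4}\le\sum_i\Big(\frac{k_ii^2}{m^2}+\Big(\frac mi\Big)^{2/3}\Big)\le259m .
\]
So there are at most $e^{259m}(\sum_{k\ge0}e^{-k^{1/4}})^m$ vectors $(k_i)$. Since $\ln\cN(1/(k+1))\le C(1+k^{1/4})$, each vector allows at most $e^{Cm}$ choices of groups. This proves the claim.

{\it Step 3: signatures.}
For $s\ge0$, let $p_{(s)}$ be the part of $p$ coming from blocks $sm+1,\dots,(s+1)m$, and let $w_s=\int p_{(s)}$. Put
\[
\mu_0=\sum_{i\le m}\omega(B_i)\frac{i^2}{m^2},\qquad\mu=\mu_0+\sum_{s\ge1}w_s\in[m^{-2},1].
\]
Let $\nu$ be the power of two with $\mu\le\nu<2\mu$.

If $\mu_0\ge\mu/2$, set $s=0$. Otherwise $\sum_{s\ge1}w_s>\mu/2$. Since the class is $m$-short, $\sum_{s>m}w_s\le m^{-6}\le\mu/4$. As $\sum_s1/(8s^2)<1/4$, we can choose $s\in\{1,\dots,m\}$ with
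\[
w_s\ge\frac\mu{8s^2}\ge\frac\nu{16s^2}.
\]

The \emph{signature} of the class consists of $\nu$, $s$, the label of $(m/\nu)p_{(0)}$ and, if $s\ge1$, the label of $mp_{(s)}/w_s$. Both functions satisfy the constraint in Step 2. So there are at most $e^{C_0m}$ signatures, and two classes $p,p'$ share one.

{\it Step 4: equal signatures give large overlap.}
We have $\|p_{(0)}-p'_{(0)}\|_1\le\nu/128$. Therefore
\[
1-\int r=\int(p-p')^+\le\frac\nu{128}+\sum_{s\ge1}w_s\le2\nu .
\]

Suppose $s=0$, and let $\chi(x)=1\wedge(x/m^2)$. By (\ref{tail}), $\int\chi p_{(0)}\ge\mu_0/16\ge\nu/64$. Hence $\int\chi r\ge\nu/128$. Since $m^2\le T$, this gives $\int(x\wedge T)r\ge\nu m^2/128$.

Suppose $s\ge1$. The densities $p_{(s)}/w_s$ and $p'_{(s)}/w'_s$ are within $1/128$ in $L^1$. By (\ref{tail}), their minimum has mass at least $\frac18-\frac1{128}\ge\frac19$ on $\{x\ge s^2m^2/2\}$. Truncation gives $s^2m^2\le11T$. So
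\[
\int(x\wedge T)\,r\ge\frac\nu{16s^2}\cdot\frac19\cdot\frac{s^2m^2}{11}\ge\frac{\nu m^2}{1600}.
\]

In both cases (\ref{crit}) applies with $\theta=3200/m^2$.\done

\section*{Appendix B. Proofs for Section 4}

\subsection*{B.1. Cell Channels}
A \emph{cell of width $\ell$} is either the Gaussian family $\{\varphi(\cdot-u):0\le u\le\ell\}$ or an Erlang family $\{f_j:j\in B_i\cup\dots\cup B_{i+\ell-1}\}$. An input $\lambda$ is a finite measure on the index set, with normalized mixture density $g_\lambda$. The output is a tuple $Y$ of random length $|Y|$, with density
\[
P_\lambda(y)=e^{-|\lambda|}\frac{|\lambda|^{k}}{k!}\prod_{r\le k}g_\lambda(y_r),\qquad k=|y| .
\]
This is a Poisson process listed in random order.

For a finitely supported input law $\pi$, let $q_\pi$ be the output density and let $\cV(\pi)=\cI(\Lambda;Y)-t\E|\Lambda|$. Put
\[
V(t)=\sup_\pi\cV(\pi),\quad Z(t)=\int e^{-t|y|}\sup_\lambda P_\lambda(y),\quad\bar q_t(y)=\frac{e^{-t|y|}\sup_\lambda P_\lambda(y)}{Z(t)} .
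\]
For the Gaussian cell, $V=F_\ell$. We claim that every cell satisfies
\begin{equation}\label{env}
0\le V(t)\le\ln Z(t)\le\ell\,\Phi(t),\qquad\Phi(t)=Ct^{-1/4}e^{-t/2},
\end{equation}
with an absolute constant $C$.

First let $\ell=1$. For $t\le1$, Lemma \ref{ent} gives
\[
Z(t)\le\cN(t/2)\sum_ke^{-tk}(1+t/2)^k\le\frac{\cN(t/2)}{1-e^{-t/2}}.
\]
It also gives $\int\sup_\lambda g_\lambda\le2\cN(1)$, so $Z(t)\le(1-2\cN(1)e^{-t})^{-1}$ for large $t$. Monotonicity of $Z$ covers the remaining $t$. For general $\ell$, the output is a random interleaving of $\ell$ independent outputs of width $1$. Bounding each of their densities by its supremum shows that $Z$ is at most the product of their $Z$'s.

Finally, the zero input gives $V\ge0$, and $\cI(\Lambda;Y)\le\E D(P_\Lambda\|\bar q_t)\le\ln Z(t)+t\E|\Lambda|$. This proves (\ref{env}).

\medskip\noindent{\it Proof of Lemma \ref{free}.}
Split an input on $[0,\ell+\ell']$ into its restrictions $\Lambda_1,\Lambda_2$ to $[0,\ell]$ and $(\ell,\ell+\ell']$. The output is the superposition of conditionally independent outputs $Y_1,Y_2$. So $\cI(\Lambda;Y)\le\cI(\Lambda_1;Y_1)+\cI(\Lambda_2;Y_2)$, and hence $F_{\ell+\ell'}\le F_\ell+F_{\ell'}$. Now apply Fekete's lemma, and dominated convergence with the integrable bound $\Phi(v^2)$.\done

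The next lemma replaces mutual information by the mean of a bounded score. This makes it stable under small changes of the channel.

\begin{lemma}\label{score}
Bounded Scores. Fix $t_0>0$. There is $A>0$ such that, for all large $\ell$, the following hold for every $t\ge t_0$.

(a) Every cell of width $\ell$ has a finitely valued input $\Lambda$ with $|\Lambda|\le A\ell$, and a score $s(\lambda,y)\in[-1,\ell^2]$, symmetric in the entries of $y$, such that
\[
\E e^{s(\Lambda,y)}\le1\ \mbox{ for each fixed }y,\qquad\E s(\Lambda,Y)-t\E|\Lambda|\ge V(t)-4 .
\]

(b) Erlang cells of width $\ell$ that start at a block $i\ge i_0(\ell,t_0)$ satisfy $V(t)\le F_\ell(t)+5$.
\end{lemma}

{\it Proof}. (a) Let $A=2\Phi(t_0/2)/t_0$, and take an input with value at least $V(t)-1$. Conditioning on whether $|\Lambda|>A\ell$ loses at most $\ln2$ of information. Given $|\Lambda|>A\ell$, the value is at most $V(t/2)-tA\ell/2\le0$. So either the other conditional law or the zero input has value at least $V(t)-1-\ln2$. Call this law $\pi$.

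Let $\imath=\ln(P_\lambda(y)/q_\pi(y))$, with $\imath=0$ where $q_\pi(y)=0$. By (\ref{env}), $\E e^{\imath-|Y|}\le Z(1)\le e^{\ell\Phi(1)}$. Using $x^+\le e^{x-1}$, we obtain
\[
\E(\imath-\ell^2)^+\le e^{-1}+\E(|Y|+\ell\Phi(1)-\ell^2)^+\le1
\]
for large $\ell$, since $|Y|$ is conditionally Poisson with mean at most $A\ell$. Set
\[
s=\ln\frac{1+e^{\imath\wedge\ell^2}}2 .
\]
Then $\E e^{s(\Lambda,y)}\le1$ and $s\ge\imath\wedge\ell^2-\ln2$. The total loss is at most $2+2\ln2<4$.

(b) Take the input and score from (a). Map order $j$ to location $\sqrt j-i$, and each output point $x$ to $\sqrt x-i$. Extend the score by $0$ to tuples outside the image of this map. By (\ref{llt}) and $|\Lambda|\le A\ell$, replacing the mapped channel by the Gaussian one changes $\E s$ by at most $1$ when $i$ is large. In the Gaussian channel, $\E e^{s(\Lambda,y)}\le1$ and Jensen's inequality give $\cI(\Lambda;Y)\ge\E s$.\done

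\begin{lemma}\label{refd}
Reference Densities. Fix $\ell$ and $0<t_0<t_1$. There is $\sigma>0$ with the following property. For every cell of width $\ell$ and every $t\in[t_0,t_1]$, there is a probability density $q$ such that, for all inputs $\lambda$,
\[
\E_\lambda e^{\sigma W}\le e^{\sigma(V(t)+2)},\qquad W=\ln\frac{P_\lambda(Y)}{q(Y)}-t|Y| .
\]
\end{lemma}

{\it Proof}. For $\pi''=(1-\alpha)\pi+\alpha\pi'$ we have the identity
\[
\cV(\pi'')=(1-\alpha)[\cV(\pi)+D(q_\pi\|q_{\pi''})]+\alpha[\cV(\pi')+D(q_{\pi'}\|q_{\pi''})].
\]
Take $\pi_k$ with $\cV(\pi_k)\to V(t)$. With $\alpha=\frac12$, the identity and Pinsker's inequality show that $q_{\pi_k}$ is Cauchy in $L^1$. Call its limit $q_0$. Next take $\pi=\pi_k$ and let $\pi'$ be the point mass at $\lambda$. Let $k\to\infty$ and then $\alpha\to0$. Lower semicontinuity of $D$ gives
\[
D(P_\lambda\|q_0)-t|\lambda|\le V(t).
\]

Put $q=(q_0+\bar q_{t/2})/2$ and $C_1=\ln2+\ell\Phi(t_0/2)$. Then
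\[
\E_\lambda W\le V(t)+\ln2,\qquad W\le C_1-t|Y|/2 .
\]
If $|\lambda|\ge4C_1/t_0$ and $\sigma t_1\le2$, the second bound gives $\E_\lambda e^{\sigma W}\le\exp(\sigma C_1-\sigma t|\lambda|/4)\le1$.

For smaller $|\lambda|$, we have $\E_\lambda W^2\le C_2$ uniformly. This follows from $W\le C_1$, from $\E_\lambda[q/P_\lambda]\le1$, and from the bounded second moment of $|Y|$. Choose $\sigma\le1/\max(C_1,C_2)$, and use $e^x\le1+x+x^2$ for $x\le1$.\done

\subsection*{B.2. Proof of Theorem \ref{thr}(b), and of $c>0$}
Choose $K_1>K$ with $3(K_1/2)^{2/3}<\rho$. Put $d=(K_1-K)/4$ and $n=(2T/K_1)^{1/3}$. For small $\epsilon\in(0,1)$,
\begin{equation}\label{budget}
K_1n+(1+\epsilon)T/n^2=\rho'T^{1/3}\quad\mbox{with }\rho'<\rho .
\end{equation}
Choose $0<v_0<v_1/2$ so that the integral of $\Phi(v^2)$ over $(0,v_0)\cup(v_1/2,\infty)$ is at most $d$. Then choose $\ell$ so large that Lemma \ref{score} applies with $t_0=v_0^2$, and
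\[
\frac1\ell\int_0^\infty F_\ell(v^2)\,dv\le K+d,\qquad\frac{8v_1}\ell\le d .
\]

{\it Step 1: cells.}
We may assume that the classes are truncated. Starting at block $\lceil v_0n\rceil$, form consecutive \emph{central} cells of width $\ell$, as long as the first block index is at most $v_1n$. Every other block containing an order at most $11T$ is an \emph{outer} cell of width $1$.

A cell $b$ with first block $i_b$ gets the price $t_b=(i_b/n)^2$. Let $q_b$ be the density of Lemma \ref{refd} for central cells, and $\bar q_{t_b}$ for outer cells.

Suppose the cells receive arbitrary fixed inputs and produce independent outputs $Y_b$. Define $W_b$ as in Lemma \ref{refd}, and let $U=\sum_bW_b$. Since $\Phi$ and $F_\ell$ are nonincreasing, for large $n$ we have
\[
\sum_{\rm outer}W_b\le\sum_{\rm outer}\Phi(t_b)\le dn,\qquad\sum_{\rm central}(F_\ell(t_b)+7)\le(K+2d)n .
\]
Lemmas \ref{score}(b) and \ref{refd}, with Markov's inequality, now give
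\begin{equation}\label{U}
P[U>K_1n]\le e^{-\sigma dn}.
\end{equation}

{\it Step 2: Poissonization.}
Reveal to the classifier the cell of the order of each completed IET. This can only reduce the error rate. The data are now $z=((b_r,x_r))_{r\le N}$. Let $Y_b$ list the $N_b$ IETs in cell $b$.

Fix a class with weights $\omega$, and let $p^b$ be the part of its density in cell $b$. Its likelihood satisfies $L(z)\le\prod_rp^{b_r}(x_r)$. For integers $m\ge0$, define the probability densities
\begin{align*}
\tilde P_m(z)&=e^{-m}\frac{m^N}{N!}\prod_rp^{b_r}(x_r)=\frac{\prod_bN_b!}{N!}\prod_bP_{m\omega|_b}(Y_b),\\
Q(z)&=\frac{\prod_bN_b!}{N!}\prod_bq_b(Y_b).
\end{align*}
The density $Q$ does not depend on the class. Under $\tilde P_m$ the $Y_b$ are independent. Also $\ln(\tilde P_m/Q)=U_m+\sum_bt_bN_b$, where $U_m$ satisfies (\ref{U}) under $\tilde P_m$.

Let $G=\{\sum_bi_b^2N_b\le(1+\epsilon)T\}$. The completed IETs use at most $\Pi$ ticks, so the class gives $G^c$ probability at most $e^{-T\psi(1+\epsilon)}$. On $G$ we have $N\le2T$ and $\sum_bt_bN_b\le(1+\epsilon)T/n^2$. Stirling's bound then gives $L(z)\le4\sqrt T\,\tilde P_N(z)$ on $G$.

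{\it Step 3: decision regions.}
Let $D_k$ be the decision region of class $k$. Split $D_k\cap G$ according to whether $U_N>K_1n$. By (\ref{budget}) and (\ref{U}),
\[
P_k[D_k]\le e^{-T\psi(1+\epsilon)}+4\sqrt T(2T+1)e^{-\sigma dn}+4\sqrt T\,e^{\rho'T^{1/3}}Q[D_k].
\]
Average over $k$, and use $\sum_kQ[D_k]\le1$ and $M\ge e^{\rho T^{1/3}}$. This proves (b).

The argument did not assume $K>0$. Lemma \ref{code} gives $P_e^*\to0$ for $M=\lfloor e^{c_0T^{1/3}}\rfloor$. So (b) forces $c\ge c_0>0$.\done

\subsection*{B.3. Proof of Theorem \ref{thr}(a)}
{\it Step 1: parameters.}
Choose $0<K_2<K$ with $3(K_2/2)^{2/3}>\rho$. Since $F$ is nonincreasing, there are $0<v_0<\dots<v_H$ such that, with $t_h=v_h^2$ and $\Delta_h=v_h-v_{h-1}$,
\[
\sum_{h=1}^H\Delta_hF(t_h)>K_2 .
\]
Let $\Lambda_h,s_h$ be given by Lemma \ref{score}(a) for the Gaussian cell at price $t_h$. Put $w=\ell+2\sqrt\ell$ and
\[
I=\sum_h\frac{\Delta_h}w\big(\E s_h(\Lambda_h,Y)-1\big),\qquad D_0=\sum_h\frac{\Delta_h}w\,t_h\E|\Lambda_h| .
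\]
Since $F_\ell\ge\ell F$, we have $I-D_0\ge\sum_h\Delta_h(\ell F(t_h)-5)/w>K_2$ for large $\ell$. Fix such an $\ell$, also large enough for Step 3.

Choose $D>D_0$ with $I-D>K_2$, and set $n=(T/D)^{1/3}$. By AM--GM, $K_2+D\ge3(K_2/2)^{2/3}D^{1/3}$. So for some $\epsilon>0$ and $\rho'>\rho$,
\begin{equation}\label{rate}
n(I-\epsilon)=\rho'T^{1/3}.
\end{equation}

{\it Step 2: random classes and the classifier.}
Pack $\lfloor n\Delta_h/w\rfloor$ disjoint windows $[y,y+w)$ into each interval $[nv_{h-1},nv_h)$. For each window, draw an independent copy of $\Lambda_h$ and move its mass at $u$ to the order $\lfloor(y+\sqrt\ell+u)^2\rfloor$. The total mass is at most $A'n$, where $A'=Av_H$. Add mass at order $1$ to make it exactly $A'n$. Normalizing the resulting measure $\lambda$ gives a class. Draw $M$ classes independently in this way.

The classifier draws $N\sim{\rm Poisson}(A'n)$ and takes the square roots of the first $N$ IETs. We count an error if these IETs are not complete by time $T$. In each window it subtracts $y+\sqrt\ell$ from the points found there. It evaluates $s_h$ on these points and on the input that class $k$ drew for that window. Let $\Sigma_k$ be the sum of these scores over all windows. The classifier chooses the largest $\Sigma_k$. The likelihood rule does at least as well as this randomized rule.

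{\it Step 3: scores.}
Define the scores from the first $N$ IETs, whether or not they are complete by time $T$. Given the true class, their square roots form a Poisson process, so the windows are independent.

Compare the shifted intensity in a window with the ideal intensity $\Lambda_h*\varphi$ on $\mathbb R$. Their $L^1$ distance has four contributions.
\begin{itemize}
\item The approximation (\ref{llt}) and the rounding of orders contribute $o(1)$ as $n\to\infty$.
\item Ideal mass outside the window contributes at most $2A\ell e^{-2\ell}$.
\item For large $n$, the orders belonging to the $r$th window on either side have square roots at distance at least $r\sqrt\ell/2$ from this window. By (\ref{tail}), the other windows contribute at most $4A\ell\sum_{r\ge1}e^{-r^2\ell/4}$.
\item Order $1$ contributes at most $2A'ne^{-(nv_0-1)^2}=o(1)$.
\end{itemize}
This $L^1$ distance bounds the total variation distance between the two Poisson processes. The score has range at most $\ell^2+1$. So for large $\ell$, and then large $n$, each conditional mean score is within $1$ of its ideal value, uniformly over the drawn inputs.

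There are $\Theta(n)$ windows. Apply Hoeffding's inequality to the scores given the inputs, and then to the ideal conditional means, which are independent across windows. For the true class $k$ this gives
\[
P[\Sigma_k\le n(I-\epsilon)]\le2e^{-\eta n}.
\]
Any other class $l$ is independent of the data, so $\E e^{\Sigma_l}\le1$. By (\ref{rate}), the probability that some other class scores above $n(I-\epsilon)$ is at most $Me^{-\rho'T^{1/3}}$.

{\it Step 4: duration.}
Fix $D_1\in(D_0,D)$. Orders in a window of type $h$ are at most $n^2t_h$, and order $1$ has mass $O(n)$. So Hoeffding's inequality gives $\sum_jj\lambda_j\le D_1n^3$, except with probability $e^{-\eta n}$.

Given such a $\lambda$, let $\Theta$ be the sum of the first $N$ IETs. All orders are $O(n^2)$, so for small $\sigma>0$,
\[
\E e^{\sigma\Theta/n^2}=\exp\sum_j\lambda_j\big((1-\sigma/n^2)^{-j}-1\big)\le\exp\big((\sigma+C\sigma^2)D_1n\big).
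\]
Since $T=Dn^3$, a small $\sigma$ gives $P[\Theta>T]\le e^{-\eta n}$.

The error rate, averaged over the random classes, is therefore at most $Ce^{-\eta n}+e^{-(\rho'-\rho)T^{1/3}}$. Some choice of classes does at least as well.\done

\section*{Appendix C. Proofs for Section 5}
\noindent{\it Proof of Theorem \ref{main}.}
Write $\delta=\ln T/M$.

{\it Lower bound in (\ref{two}).}
For $\ln M\le c_0T^{1/3}$, Lemma \ref{code} gives $\gamma\ge1/(C\ln^2M)$. For $c_0T^{1/3}\le\ln M\le\rho T^{1/3}$, Theorem \ref{thr}(a) gives $\gamma\ge\eta T^{-2/3}\ge\eta c_0^2/\ln^2M$.

When $M\le\ln^2T$, the bound $\gamma\ge(1-o(1))\cE(\delta)$ is Lemma \ref{ladder}. For larger $M$ it follows from the bound just proved, because $\cE(\delta)\le C/M=o(1/\ln^2M)$.

{\it Upper bound in (\ref{two}).}
Here $\rho$ is any finite constant. By (\ref{basic}), $\gamma\le1+(\ln2)/T$, which handles bounded $M$. So assume that $M$ is large, and put $m=\lfloor\ln M/(2C_0)\rfloor$. Then $2\le m\le\sqrt T$ for large $T$. It suffices to consider $M$ truncated classes.

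If more than $\sqrt M$ of them are $m$-short, Lemma \ref{short} gives a pair with $-\ln O\le CT/\ln^2M$.

Otherwise, at least $M-\sqrt M$ classes have an order $j\in(m^3,11T]$ with weight at least $j^{-3}$. Choose one such order for each of these classes. Two of the chosen orders satisfy
\[
0\le\ln\frac{j'}j\le\delta_1:=\frac{\ln(11T)}{M-\sqrt M-1}.
\]
Lemma \ref{long} gives $-\ln O\le T\cE(\delta_1)+CT/\ln^2M+3\ln(11T)$.

Since $\ln M\le\rho T^{1/3}$, both $\ln M$ and $\ln T$ are $O(T/\ln^2M)$. So in either case (\ref{basic}) yields
\[
\gamma\le\cE(\delta_1)+C/\ln^2M .
\]
If $M\le\ln^2T$, then $\ln(\delta_1/\delta)\le CM^{-1/2}$, and (\ref{Ereg}) gives $\cE(\delta_1)\le\cE(\delta)+CM^{-1/2}$. If $M>\ln^2T$, then $\cE(\delta_1)\le C\delta_1^2\le C/M$. This proves (\ref{two}).

{\it Part (a).}
If $M\le\sqrt{\ln T}$, then $\cE(\delta)\to1$, and we use $\gamma\le1+(\ln2)/T$ as the upper bound. Otherwise $1/\ln^2M\le4/(\ln\ln T)^2$. This is $o(\cE(\delta))$ by (\ref{Ereg}), because $\delta\ln\ln T\to\infty$.

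{\it Part (b).}
The function $M/\ln M$ increases for $M\ge3$. So $M\ge\ln T\ln\ln T$ implies $\delta\le C/\ln M$, and hence $\cE(\delta)\le C/\ln^2M$.\done

\end{document}
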